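\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator*{\Res}{Res}

\begin{document}

\title{Optimal estimates and a series formula for a quantity involving the Chebyshev polynomials of the first kind}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The quantity $\frac{C_{\nu}}{2\nu+1}$ from the convergence theory of smoothed aggregation algebraic multigrid is known to lie between $\frac14$ and $\frac49$. We prove that it decreases strictly to $\frac1\pi$, which is therefore its optimal lower bound. We enclose it between two explicit bounds that have optimal constants and differ by $O(\nu^{-4})$, and for every $\nu\geq2$ we give its exact value as a convergent series. When the weight $\sqrt t$ in the definition of $C_\nu$ is replaced by $t^{p/2}$ with $0\leq p\leq2$, the normalized quantity decreases in $\nu$ if and only if $p\leq\frac{2}{\pi-2}$.
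\end{abstract}

\noindent\textbf{Keywords:} Chebyshev polynomials, optimal constants, smoothed aggregation

\smallskip
\noindent\textbf{AMS subject classifications:} 41A50, 41A44, 65N55

\section{Introduction}

Owing to their extremal properties, the Chebyshev polynomials are a basic tool in approximation theory and in the design of iterative methods (see, e.g.,~\cite{Rivlin1990,Mason2003}). The Chebyshev polynomial of the first kind of degree $k$ is determined by
\begin{equation}\label{Cheby}
T_{k}(\cos\theta)=\cos k\theta,\quad \theta\in\mathbb{R}.
\end{equation}

In smoothed aggregation algebraic multigrid (SA-AMG), a tentative prolongator is improved by applying a matrix polynomial to it; see, e.g.,~\cite{Vanek1996,Vanek2001,Brezina2012,Hu2016}. The analysis in~\cite{Brezina2012} uses the polynomial $s_{\nu}$ and the quantity $\frac{C_{\nu}}{2\nu+1}$ $(\nu=1,2,\ldots)$ given by
\begin{equation}\label{C_v}
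s_{\nu}(t):=\frac{(-1)^{\nu}T_{2\nu+1}(\sqrt{t})}{(2\nu+1)\sqrt{t}},\qquad
C_{\nu}:=\sup_{t\in(0,1]}\frac{|1-s_{\nu}(t)|}{\sqrt{t}}.
\end{equation}
Brezina, Van\v{e}k, and Vassilevski~\cite[Proposition A2]{Brezina2012} bounded $\frac{C_{\nu}}{2\nu+1}$ by $2$, and Guo and Xiang~\cite[Proposition 2.2]{Guo2014} reduced this bound to $0.885$. The best earlier result known to us is that of Xu and Zhang~\cite[Theorem 3.1]{Xu2018}: for all $\nu\geq1$,
\begin{equation}\label{old}
\frac14\leq\frac{C_{\nu}}{2\nu+1}\leq\frac49 .
\end{equation}
The upper bound is attained at $\nu=1$. Its proof combines computed values for $\nu\leq30$ with an analytic bound of about $0.42$ for $\nu\geq31$.

The values computed in~\cite{Xu2018} decrease and stay well above $\frac14$, but~\eqref{old} explains neither fact. We show in Theorem~\ref{thm:bounds} that $\frac{C_{\nu}}{2\nu+1}$ decreases strictly to $\frac1\pi$ and that, for all $\nu\geq1$ and $n=2\nu+1$,
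\begin{equation}\label{new}
\frac{1}{n\sin\frac{\pi}{n}}+\frac{\pi^{3}}{16\,n^{4}}
<\frac{C_{\nu}}{2\nu+1}
\leq\frac{1}{n\sin\frac{\pi}{n}}+\frac{36-18\sqrt3}{n^{4}}.
\end{equation}
Both constants $\frac{\pi^3}{16}\approx1.938$ and $36-18\sqrt3\approx4.823$ are optimal. Table~\ref{tab:1} illustrates~\eqref{new}; it is not used in the proofs. For every $\nu\geq2$, Theorem~\ref{thm:series} gives the exact value as a convergent series
\begin{equation}\label{series_intro}
\frac{C_{\nu}}{2\nu+1}=\frac1\pi+\frac{\pi}{6n^{2}}+\frac{59\pi^{3}}{720n^{4}}
+\left(\frac{61\pi^{5}}{945}-\frac{\pi^{7}}{384}\right)\frac{1}{n^{6}}+\cdots,
\end{equation}
with a formula for each coefficient and a bound for each remainder.

\begin{table}[htbp]
\centering
\begin{tabular}{@{} cccc @{}}
\toprule
$\nu$ & Lower bound & $\frac{C_{\nu}}{2\nu+1}$ & Upper bound\\
\midrule
1  & 0.40882478 & 0.44444444 & 0.44444444\\
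2  & 0.34336095 & 0.34426519 & 0.34797726\\
5  & 0.32281105 & 0.32281768 & 0.32300811\\
10 & 0.31951026 & 0.31951039 & 0.31952509\\
30 & 0.31845078 & 0.31845078 & 0.31845099\\
\bottomrule
\end{tabular}
\caption{The bounds~\eqref{new} and the values in~\cite[Table 1]{Xu2018}, rounded to eight decimals.}
\label{tab:1}
\end{table}

We also treat the more general constants
\begin{equation}\label{C_vp}
C_{\nu,p}:=\sup_{t\in(0,1]}\frac{|1-s_{\nu}(t)|}{t^{p/2}},\quad 0\leq p\leq2.
\end{equation}
Here $C_{\nu,1}=C_{\nu}$, and the supremum would be infinite for $p>2$. By the spectral theorem, $C_{\nu,p}$ is the smallest constant such that $\|v-s_{\nu}(A)v\|_{2}\leq C_{\nu,p}\|A^{p/2}v\|_{2}$ for all vectors $v$ and all real symmetric matrices $A$ with spectrum in $(0,1]$. Theorem~\ref{thm:p} describes how $\frac{C_{\nu,p}}{(2\nu+1)^{p}}$ varies with $\nu$ for each $p\in[0,2]$. In particular, this sequence is decreasing exactly when $p\leq\frac{2}{\pi-2}$. For $p=0$, the decrease is already known from a theorem of Sz\'asz; see~\cite{Naidenov2017} and Remark~\ref{rem:p}.

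\section{Preliminaries}

This section reduces~\eqref{C_vp} to a trigonometric maximization problem, locates the maximizer, and collects the estimates that we need near it.

It is convenient to let the degree $n$ be a real number. For $n\geq3$, $0\leq p\leq2$, and $0<\phi\leq\frac{n\pi}{2}$, we write
\begin{displaymath}
\theta=\frac{\phi}{n},\qquad x=n\sin\theta,\qquad
\Phi_{p}(\phi,n):=\frac{x-\sin\phi}{x^{1+p}},
\end{displaymath}
and we define
\begin{displaymath}
c_{p}(n):=\sup_{\phi\in(0,\frac{3\pi}{2}]}\Phi_{p}(\phi,n).
\end{displaymath}
If $n=3$, then $x-\sin\phi=\frac{4}{27}x^{3}$ and $x$ ranges over $(0,3]$. Hence
\begin{equation}\label{n=3}
c_{p}(3)=\frac{4}{3^{1+p}}.
\end{equation}

\begin{lemma}\label{lem:trig}
For any positive integer $\nu$ and any $p\in[0,2]$, we have
\begin{displaymath}
\frac{C_{\nu,p}}{(2\nu+1)^{p}}=c_{p}(2\nu+1).
\end{displaymath}
\end{lemma}

\begin{proof}
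Let $n=2\nu+1$ and $\sqrt t=\sin\theta$ with $0<\theta\leq\frac\pi2$. By~\eqref{Cheby}, $T_{n}(\sin\theta)=(-1)^{\nu}\sin n\theta$, so that $s_{\nu}(t)=\frac{\sin\phi}{x}$. Since $|\sin n\theta|\leq n\sin\theta$, the number $n^{-p}C_{\nu,p}$ is the supremum of $\Phi_{p}(\cdot,n)$ over $(0,\frac{n\pi}{2}]$. As $x$ increases with $\phi$, for $\phi\geq\frac{3\pi}{2}$ we have
\begin{equation}\label{tail}
\Phi_{p}(\phi,n)\leq\frac{1}{x^{p}}+\frac{1}{x^{1+p}}\leq\Phi_{p}\Big(\frac{3\pi}{2},n\Big),
\end{equation}
and the assertion follows.
\end{proof}

The next lemma shows that the maximizer is unique. The averaging step in its proof is the idea behind the monotone form of l'H\^opital's rule (see, e.g.,~\cite{Anderson2006}). We use the classical expansion~\cite[\S4.19]{Olver2010}
\begin{equation}\label{cot}
u\cot u=1-\sum_{k=1}^{\infty}\gamma_{k}u^{2k},\qquad
\gamma_{k}=\frac{2\zeta(2k)}{\pi^{2k}},\qquad |u|<\pi .
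\end{equation}

\begin{lemma}\label{lem:max}
Let $n>3$. The function $\Phi_{2}(\cdot,n)$ is strictly decreasing on $(0,\frac{3\pi}{2}]$. If $0\leq p<2$, then $c_{p}(n)$ is attained at a unique point $\phi_{p}(n)$. This point lies in $(0,\frac{3\pi}{2})$, depends smoothly on $n$, and satisfies
\begin{subequations}
\begin{gather}
\operatorname{sgn}\cos\phi_{p}(n)=\operatorname{sgn}\Big[p\Big(n\sin\frac{\pi}{2n}-1\Big)-1\Big],\label{loc_p}\\
\pi<\phi_{1}(n)<\pi+\frac{\pi}{n-1}.\label{loc_1}
\end{gather}
\end{subequations}
\end{lemma}

\begin{proof}
Put $\lambda=\frac{n+1}{2}>2$ and $\mu=\frac{n-1}{2}>1$. For $0<\phi\leq\frac{3\pi}{2}$, we have $0<\theta\leq\frac{3\pi}{2n}<\frac{\pi}{\lambda}<\frac\pi2$. Regard $F:=x-\sin\phi$ as a function of $x$. Then $F(0)=0$ and
\begin{displaymath}
F'=1-\frac{\cos n\theta}{\cos\theta}=\frac{2\sin\lambda\theta\,\sin\mu\theta}{\cos\theta}>0 .
\end{displaymath}
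Define
\begin{displaymath}
L:=\frac{xF'}{F}>0\quad\text{and}\quad K:=1+\frac{xF''}{F'} .
\end{displaymath}
Using $x\frac{d}{dx}=\tan\theta\frac{d}{d\theta}$, the identity $\tan\theta=\cot\theta-2\cot2\theta$, and~\eqref{cot}, we get
\begin{align*}
K&=1+\tan\theta\,\big(\lambda\cot\lambda\theta+\mu\cot\mu\theta+\tan\theta\big)\\
&=3-\tan\theta\,\big[(2\cot2\theta-\lambda\cot\lambda\theta)+(\cot\theta-\mu\cot\mu\theta)\big]\\
&=3-\tan\theta\sum_{k=1}^{\infty}\gamma_{k}\big(\lambda^{2k}-2^{2k}+\mu^{2k}-1\big)\theta^{2k-1}.
\end{align*}
All coefficients of the last series are positive, so $K$ decreases strictly from $K(0+)=3$. Since $(xF')'=KF'$, we can write
\begin{displaymath}
L(x)=\frac{\int_{0}^{x}K(u)F'(u)\,du}{\int_{0}^{x}F'(u)\,du}.
\end{displaymath}
It follows that $K<L<3$, that $L(0+)=3$, and that $xL'=L(K-L)<0$. From the formula for $F'$, we also read off the values
\begin{align*}
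L\big|_{\phi=\frac\pi2}&=1+\frac{1}{n\sin\frac{\pi}{2n}-1}, &
L\big|_{\phi=\pi}&=1+\frac{1}{\cos\frac\pi n}>2,\\
L\big|_{\phi=\pi+\frac{\pi}{n-1}}&=\frac{2n}{n+1}<2, &
L\big|_{\phi=\frac{3\pi}{2}}&=\frac{x}{x+1}<1 .
\end{align*}
For the third value, note that $\phi=\pi+\theta$ at that point.

Now $x\frac{d}{dx}\log\Phi_{p}=L-(1+p)$. For $p=2$, this is negative. For $0\leq p<2$, it changes sign exactly once, from positive to negative, at a point $\phi_{p}(n)\in(0,\frac{3\pi}{2})$. Because $L'<0$, this point is smooth in $n$ by the implicit function theorem. The first of the four values gives~\eqref{loc_p}, and the second and third give~\eqref{loc_1}.
\end{proof}

For $p=1$, we expand around $\phi=\pi$. Write
\begin{displaymath}
\frac{u}{\sin u}=\sum_{k=0}^{\infty}\alpha_{k}u^{2k}\quad\text{and}\quad
\frac{u^{2}}{\sin^{2}u}=\sum_{k=0}^{\infty}\beta_{k}u^{2k},\qquad |u|<\pi .
\end{displaymath}
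Since $\csc u=\cot\frac u2-\cot u$ and $\csc^2u=-(\cot u)'$, we have $\alpha_{0}=\beta_{0}=1$ and, for $k\geq1$, $\alpha_{k}=(1-2^{1-2k})\gamma_{k}$ and $\beta_{k}=(2k-1)\gamma_{k}$. In particular,
\begin{displaymath}
(\alpha_{1},\alpha_{2},\alpha_{3})=\Big(\frac16,\frac{7}{360},\frac{31}{15120}\Big),\qquad
(\beta_{1},\beta_{2},\beta_{3})=\Big(\frac13,\frac1{15},\frac{2}{189}\Big).
\end{displaymath}
These values (for $k=1$) and the inequality $\gamma_{k+1}<\pi^{-2}\gamma_{k}$ (for $k\geq2$) give
\begin{equation}\label{ratio}
0<\alpha_{k+1}\leq\frac{\alpha_{k}}{5}\quad\text{and}\quad 0<\beta_{k+1}\leq\frac{\beta_{k}}{5},\qquad k\geq1 .
\end{equation}
With $\phi=\pi+y$ and $z=n^{-2}$, we have $\Phi_{1}(\phi,n)=\frac1x+\frac{\sin y}{x^{2}}=f(y,z)$, where
\begin{equation}\label{f}
f(y,z):=\sum_{k=0}^{\infty}f_{k}(y)z^{k},\qquad
f_{k}(y):=\alpha_{k}(\pi+y)^{2k-1}+\beta_{k}(\pi+y)^{2k-2}\sin y .
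\end{equation}
The function $f$ is holomorphic near the set $\{(y,z)\in\mathbb{C}^{2}:|y|\leq1,\ |z|\leq\frac1{20}\}$. For $k\geq1$, both $f_{k}$ and $f_{k}'$ are positive on $[0,\frac\pi2]$. The Taylor series $f_{0}(y)=\sum_{j\geq0}d_{j}y^{j}$ begins with
\begin{equation}\label{d}
d_{0}=\frac1\pi,\quad d_{1}=0,\quad d_{2}=-\frac{1}{\pi^{3}},\quad
d_{3}=\frac{12-\pi^{2}}{6\pi^{4}},\quad d_{4}=\frac{\pi^{2}-9}{3\pi^{5}} .
\end{equation}

\begin{lemma}\label{lem:f}
For real $y\in(0,1]$, we have
\begin{equation}\label{f0_real}
yf_{0}'(y)-2\big(f_{0}(y)-f_{0}(0)\big)>0.0036\,y^{3}.
\end{equation}
For complex $y$ with $|y|\leq1$, we have
\begin{equation}\label{f_complex}
\Big|f_{0}'(y)+\frac{2y}{\pi^{3}}\Big|<0.016,\qquad
\sum_{k=1}^{\infty}\frac{|f_{k}'(y)|}{20^{k}}<0.046,\qquad
\sum_{k=1}^{\infty}\frac{k|f_{k}(y)|}{20^{k-1}}<2 .
\end{equation}
\end{lemma}

\begin{proof}
Differentiating the representation
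\begin{displaymath}
f_{0}(y)=\int_{0}^{1}(1-r)\sin\big(r(\pi+y)\big)\,dr
\end{displaymath}
shows that $|d_{j}|\leq\frac{1}{j!}\int_0^1r^j(1-r)\,dr=\frac{1}{(j+2)!}$. For $j\geq5$, consecutive terms of $\frac{j}{(j+2)!}$ have ratio at most $0.15$. Therefore
\begin{displaymath}
\sum_{j=5}^{\infty}j|d_{j}|\leq\frac{5}{7!}\cdot\frac{1}{0.85}<0.0012 .
\end{displaymath}
By~\eqref{d}, $0.0036<d_{3}<0.00365$ and $0.0009<d_{4}<0.00095$. The left-hand side of~\eqref{f0_real} thus equals
\begin{displaymath}
\sum_{j=3}^{\infty}(j-2)d_{j}y^{j}\geq d_{3}y^{3}+(2d_{4}-0.0012)y^{4}>0.0036\,y^{3}.
\end{displaymath}
Likewise, the first expression in~\eqref{f_complex} is at most $3d_{3}+4d_{4}+0.0012<0.016$.

Let $R=\pi+1$. For $|y|\leq1$ and $k\geq1$, we have $|f_{k}(y)|\leq A_{k}$ and $|f_{k}'(y)|\leq B_{k}$, where
\begin{align*}
A_{k}&:=\alpha_{k}R^{2k-1}+\beta_{k}R^{2k-2}\sinh1,\\
B_{k}&:=(2k-1)\alpha_{k}R^{2k-2}+\beta_{k}\big[(2k-2)R^{2k-3}\sinh1+R^{2k-2}\cosh1\big].
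\end{align*}
Inserting the values of $\alpha_k$ and $\beta_k$ gives $A_{1}<1.1$, $B_{1}<0.69$, $B_{2}<3.5$, and $B_{3}<12$. By~\eqref{ratio},
\begin{displaymath}
A_{k+1}\leq\frac{R^{2}}{5}A_{k}<4A_{k}\quad(k\geq1),\qquad
B_{k+1}\leq\frac32\cdot\frac{R^{2}}{5}B_{k}<6B_{k}\quad(k\geq3).
\end{displaymath}
Hence the two sums in~\eqref{f_complex} are bounded, respectively, by
\begin{displaymath}
\frac{0.69}{20}+\frac{3.5}{20^{2}}+\frac{12}{20^{3}}\cdot\frac{1}{1-0.3}<0.046
\quad\text{and}\quad\frac{1.1}{(1-0.2)^{2}}<2,
\end{displaymath}
as required.
\end{proof}

\section{Main results}

Our first theorem replaces~\eqref{old} by bounds with optimal constants.

\begin{theorem}\label{thm:bounds}
For any positive integer $\nu$, let $n=2\nu+1$ and define $\delta_{\nu}$ by
\begin{equation}\label{delta}
\frac{C_{\nu}}{2\nu+1}=\frac{1}{n\sin\frac\pi n}+\frac{\delta_{\nu}}{n^{4}} .
\end{equation}
Then $\delta_{\nu}$ decreases strictly from $\delta_{1}=36-18\sqrt3$ to the limit $\frac{\pi^{3}}{16}$. Thus~\eqref{new} holds, and neither of its constants can be improved. Moreover, $\frac{C_{\nu}}{2\nu+1}$ decreases strictly to $\frac1\pi$, so that
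\begin{equation}\label{uniform}
\frac1\pi<\frac{C_{\nu}}{2\nu+1}\leq\frac49
\end{equation}
with both bounds optimal.
\end{theorem}

\begin{proof}
For real $n\geq5$, put $z=n^{-2}\in(0,\frac1{25}]$ and $y=y(z):=\phi_{1}(n)-\pi$. By Lemma~\ref{lem:max}, $y(z)$ is smooth, $0<y<\frac{\pi}{n-1}\leq\frac\pi4$, and
\begin{equation}\label{critical}
\sum_{k=0}^{\infty}f_{k}'(y)z^{k}=0 .
\end{equation}
Let $D_{k}(y):=f_{k}(y)-f_{k}(0)$ and
\begin{equation}\label{Delta}
\Delta(z):=\frac{f(y(z),z)-f(0,z)}{z^{2}}=\sum_{k=0}^{\infty}D_{k}(y(z))z^{k-2}.
\end{equation}
Since $f(0,z)=\big(n\sin\frac\pi n\big)^{-1}$, Lemma~\ref{lem:trig} gives $\delta_{\nu}=\Delta\big((2\nu+1)^{-2}\big)$ for $\nu\geq2$.

(i) \textit{Monotonicity for $\nu\geq2$}: When~\eqref{Delta} is differentiated, the terms containing $y'(z)$ sum to zero by~\eqref{critical}. Adding $y$ times~\eqref{critical} to the result, we obtain
\begin{displaymath}
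z^{3}\Delta'(z)=\sum_{k=0}^{\infty}(k-2)D_{k}(y)z^{k}
=\sum_{k=0}^{\infty}\big[(k-2)D_{k}(y)+yf_{k}'(y)\big]z^{k}.
\end{displaymath}
The brackets with $k\geq3$ are positive, and the one with $k=0$ is estimated in~\eqref{f0_real}. The other two satisfy
\begin{align*}
yf_{1}'(y)-D_{1}(y)&=\frac{y\cos y-\sin y}{3}=-\frac13\int_{0}^{y}u\sin u\,du\geq-\frac{y^{3}}{9},\\
yf_{2}'(y)&\geq y\pi^{2}\Big(\frac{7}{120}+\frac{1}{15}\cos\frac\pi4\Big)>y .
\end{align*}
By the arithmetic--geometric mean inequality and $y<1$, it follows that
\begin{displaymath}
z^{3}\Delta'(z)>y\Big(0.0036\,y^{2}+z^{2}-\frac{y^{2}z}{9}\Big)\geq y^{2}z\Big(0.12-\frac y9\Big)>0 .
\end{displaymath}
Hence $\delta_{2}>\delta_{3}>\cdots$.

(ii) \textit{The first two terms}: From~\eqref{n=3} we get $\frac{C_{1}}{3}=\frac49$, and so $\delta_{1}=36-18\sqrt3>4$. Since $T_{5}(u)=16u^{5}-20u^{3}+5u$, we have
\begin{displaymath}
\frac{C_{2}}{5}=\max_{u\in[0,1]}\frac{20u-16u^{3}}{25}=\frac{4\sqrt{15}}{45}<0.345,
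\qquad\text{while}\quad\frac{1}{5\sin\frac\pi5}>0.34 .
\end{displaymath}
Therefore $\delta_{2}<5^{4}\cdot0.005<4<\delta_{1}$.

(iii) \textit{The limit}: As $z\to0$, we have $y\to0$ by~\eqref{loc_1}. In view of~\eqref{d} and $f_{1}'(0)=\frac12$, equation~\eqref{critical} becomes
\begin{displaymath}
-\frac{2y}{\pi^{3}}\big(1+o(1)\big)+\frac z2\big(1+o(1)\big)=0 .
\end{displaymath}
Thus $\frac yz\to\frac{\pi^{3}}{4}$, and~\eqref{Delta} gives
\begin{displaymath}
\Delta(z)=-\frac{y^{2}}{\pi^{3}z^{2}}+\frac{y}{2z}+o(1)\longrightarrow-\frac{\pi^{3}}{16}+\frac{\pi^{3}}{8}=\frac{\pi^{3}}{16}.
\end{displaymath}
In particular, every $\delta_{\nu}$ is positive. Both terms on the right of~\eqref{delta} are then strictly decreasing in $\nu$, with limits $\frac1\pi$ and $0$. This proves the remaining assertions.
\end{proof}

The value at $\nu=1$ is $\frac49$. All other values are given by a single power series. We derive it by the contour integral method used classically for Lagrange's expansion theorem~\cite[\S7.32]{Whittaker1927}.

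\begin{theorem}\label{thm:series}
Let $f_{k}$ be given by~\eqref{f}. For $k\geq0$, define
\begin{equation}\label{a_k}
a_{k}:=\alpha_{k}\pi^{2k-1}+\sum_{m=2}^{k}\frac{(-1)^{m-1}}{m(m-1)}
\sum_{\substack{k_{1}+\cdots+k_{m}=k\\ k_{1},\ldots,k_{m}\geq1}}
\Res_{y=0}\frac{f_{k_{1}}'(y)\cdots f_{k_{m}}'(y)}{f_{0}'(y)^{m-1}},
\end{equation}
where an empty sum is zero. Then, for any integer $\nu\geq2$,
\begin{equation}\label{series}
\frac{C_{\nu}}{2\nu+1}=\sum_{k=0}^{\infty}\frac{a_{k}}{(2\nu+1)^{2k}} .
\end{equation}
The series converges absolutely, and for any integer $N\geq1$,
\begin{equation}\label{remainder}
\left|\frac{C_{\nu}}{2\nu+1}-\sum_{k=0}^{N-1}\frac{a_{k}}{(2\nu+1)^{2k}}\right|
\leq\frac{1}{2N}\left(\frac{20}{(2\nu+1)^{2}}\right)^{N}.
\end{equation}
\end{theorem}

\begin{proof}
Throughout the proof, $z$ is complex with $|z|<\frac1{20}$, and all contour integrals are taken counterclockwise over $|y|=1$.

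(i) \textit{Convergence}: Since $\frac{2}{\pi^{3}}>0.064$, the first inequality in~\eqref{f_complex} gives $|f_{0}'(y)|>0.048$ on $|y|=1$. By Rouch\'e's theorem, it also shows that the simple zero $y=0$ is the only zero of $f_{0}'$ in the unit disc. The second inequality in~\eqref{f_complex} shows that, on $|y|=1$,
\begin{equation}\label{eps}
\partial_{y}f=(1+\varepsilon)f_{0}',\qquad\text{where}\quad
\varepsilon:=\sum_{k=1}^{\infty}\frac{f_{k}'(y)}{f_{0}'(y)}z^{k},\quad|\varepsilon|<\frac{46}{48}.
\end{equation}
By Rouch\'e's theorem again, $\partial_{y}f(\cdot,z)$ has exactly one zero $Y(z)$ in the unit disc, and this zero is simple. The formulas
\begin{equation}\label{contour}
Y(z)=\frac{1}{2\pi i}\oint y\,\frac{\partial_{y}^{2}f}{\partial_{y}f}\,dy,\qquad
G(z):=f(Y(z),z)=\frac{1}{2\pi i}\oint f\,\frac{\partial_{y}^{2}f}{\partial_{y}f}\,dy
\end{equation}
show that $Y$ and $G$ are holomorphic for $|z|<\frac1{20}$.

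Let $\nu\geq2$ and $z=(2\nu+1)^{-2}\leq\frac1{25}$. By Lemma~\ref{lem:max}, $\phi_{1}(2\nu+1)-\pi$ is a zero of $\partial_{y}f(\cdot,z)$ in $(0,\frac\pi4)$, so it equals $Y(z)$. Lemma~\ref{lem:trig} now gives $\frac{C_{\nu}}{2\nu+1}=G(z)$, and the Taylor series of $G$ converges absolutely at this point.

(ii) \textit{Coefficients}: By~\eqref{eps}, the principal logarithm $\log(1+\varepsilon)$ is single-valued near $|y|=1$, and
\begin{displaymath}
\frac{\partial_{y}^{2}f}{\partial_{y}f}=\frac{f_{0}''}{f_{0}'}+\partial_{y}\log(1+\varepsilon).
\end{displaymath}
Inserting this into~\eqref{contour} and integrating by parts, we obtain
\begin{align*}
G(z)&=f(0,z)-\frac{1}{2\pi i}\oint f_{0}'\,(1+\varepsilon)\log(1+\varepsilon)\,dy\\
&=f(0,z)-\frac{1}{2\pi i}\oint f_{0}'\left(\varepsilon+\sum_{m=2}^{\infty}\frac{(-1)^{m}\varepsilon^{m}}{m(m-1)}\right)dy .
\end{align*}
The term $f_{0}'\varepsilon$ is holomorphic in the disc and contributes nothing. The series converge absolutely and uniformly on the contour, so we may collect powers of $z$. Since $f_k(0)=\alpha_k\pi^{2k-1}$ and the only pole inside the contour is $y=0$, the coefficient of $z^{k}$ is~\eqref{a_k}. This proves~\eqref{series}.

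(iii) \textit{Remainder}: Because $\partial_{y}f(Y(z),z)=0$, we have $G'(z)=\partial_{z}f(Y(z),z)$. The third inequality in~\eqref{f_complex} gives $|G'(z)|<2$, and Cauchy's estimate yields $k|a_{k}|\leq2\cdot20^{k-1}$ for $k\geq1$. With $q=20(2\nu+1)^{-2}\leq\frac45$, the left-hand side of~\eqref{remainder} is at most
\begin{displaymath}
\sum_{k=N}^{\infty}\frac{q^{k}}{10k}\leq\frac{q^{N}}{10N(1-q)}\leq\frac{q^{N}}{2N},
\end{displaymath}
which is the stated bound.
\end{proof}

We finally turn to general exponents. Put
\begin{displaymath}
p_{\ast}:=\frac{2}{\pi-2}\approx1.7519\qquad\text{and}\qquad
\Lambda_{p}:=\sup_{u>0}\frac{u-\sin u}{u^{1+p}} .
\end{displaymath}
On $[3,\infty)$, the function $n\sin\frac{\pi}{2n}$ increases strictly from $\frac32$ to the limit $\frac\pi2=1+\frac{1}{p_{\ast}}$. For each $p\in(p_{\ast},2]$, there is thus a unique real number $n_{p}\geq3$ with
\begin{displaymath}
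n_{p}\sin\frac{\pi}{2n_{p}}=1+\frac1p .
\end{displaymath}

\begin{theorem}\label{thm:p}
Let $0\leq p\leq2$. The sequence $\frac{C_{\nu,p}}{(2\nu+1)^{p}}$ $(\nu=1,2,\ldots)$ converges to $\Lambda_{p}$.

\smallskip
{\rm(a)} If $p\leq p_{\ast}$, then the sequence is strictly decreasing, and
\begin{equation}\label{est_a}
\Lambda_{p}<\frac{C_{\nu,p}}{(2\nu+1)^{p}}\leq\frac{4}{3^{1+p}} .
\end{equation}
Both bounds are optimal.

\smallskip
{\rm(b)} If $p>p_{\ast}$, then the sequence is strictly decreasing in the range $2\nu+1\leq n_{p}$ and strictly increasing in the range $2\nu+1\geq n_{p}$, and
\begin{equation}\label{est_b}
\frac{p^{p}}{(1+p)^{1+p}}\leq\frac{C_{\nu,p}}{(2\nu+1)^{p}}\leq\max\left\{\frac{4}{3^{1+p}},\Lambda_{p}\right\}.
\end{equation}
The upper bound is optimal. The lower bound is attained if and only if $2\nu+1=n_{p}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:trig}, it suffices to study $c_{p}(n)$ for real $n\geq3$.

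(i) \textit{The case $p=2$}: Lemma~\ref{lem:max} and~\eqref{n=3} give
\begin{displaymath}
c_{2}(n)=\lim_{\phi\to0}\Phi_{2}(\phi,n)=\frac16\Big(1-\frac{1}{n^{2}}\Big).
\end{displaymath}
Since $n_{2}=3$, $c_{2}(3)=\frac{4}{27}$, and $\Lambda_{2}=\frac16$, all assertions hold in this case. From now on, let $p<2$.

(ii) \textit{Continuity and the limit}: For $n\geq3$ and $0<\phi\leq\frac{3\pi}{2}$, we have $x\geq\frac{2\phi}{\pi}$ and $|x-\sin\phi|\leq\frac{\phi^{3}}{3}$. So $\Phi_{p}\to0$ as $\phi\to0$, uniformly in $n$. As a function of $(\phi,\frac1n)$, $\Phi_{p}$ therefore extends continuously to $[0,\frac{3\pi}{2}]\times[0,\frac13]$, with $x=\phi$ when $\frac1n=0$. The inequality~\eqref{tail} remains valid for $x=\phi$. Hence $c_{p}$ is continuous on $[3,\infty)$, and $c_{p}(n)\to\Lambda_{p}$ as $n\to\infty$.

(iii) \textit{Monotonicity}: Let $n>3$, and take $x$ and $n$ as the independent variables. Then $\phi=n\arcsin\frac xn$ and $\partial_{n}\phi=\theta-\tan\theta$. The maximizer is interior and smooth in $n$, so the $x$-derivative of $\Phi_{p}$ vanishes there and
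\begin{displaymath}
c_{p}'(n)=\frac{(\tan\theta-\theta)\cos\phi}{x^{1+p}}\bigg|_{\phi=\phi_{p}(n)} .
\end{displaymath}
By~\eqref{loc_p}, $c_{p}'(n)$ has the sign of $p\big(n\sin\frac{\pi}{2n}-1\big)-1$.

If $p\leq p_{\ast}$, this sign is negative for all $n>3$. Together with~\eqref{n=3} and step (ii), this proves (a). If $p>p_{\ast}$, the sign is negative on $(3,n_{p})$ and positive on $(n_{p},\infty)$. The supremum of the sequence is then $\max\{c_{p}(3),\Lambda_{p}\}$, and $c_{p}$ attains its minimum only at $n_{p}$. By~\eqref{loc_p}, $\phi_{p}(n_{p})=\frac\pi2$, which corresponds to $x=1+\frac1p$. Consequently,
\begin{displaymath}
c_{p}(n_{p})=\frac{x-1}{x^{1+p}}=\frac{p^{p}}{(1+p)^{1+p}},
\end{displaymath}
and (b) follows.
\end{proof}

\begin{remark}\rm
The coefficients in~\eqref{series_intro} follow from~\eqref{a_k} and~\eqref{d}. Indeed, $f_{1}'(0)=\frac12$, $f_{1}''(0)=0$, and $f_{2}'(0)=\frac{\pi^{2}}{8}$, so that $a_0=\frac1\pi$, $a_1=\frac\pi6$, and
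\begin{displaymath}
a_{2}=\frac{7\pi^{3}}{360}-\frac{1}{16d_{2}}=\frac{59\pi^{3}}{720},\qquad
a_{3}=\frac{31\pi^{5}}{15120}-\frac{\pi^{2}}{32d_{2}}-\frac{d_{3}}{64d_{2}^{3}}
=\frac{61\pi^{5}}{945}-\frac{\pi^{7}}{384}.
\end{displaymath}
\end{remark}

\begin{remark}\rm
Let $n=2\nu+1$. The series $\big(n\sin\frac\pi n\big)^{-1}=\sum_{k\geq0}\alpha_{k}\pi^{2k-1}n^{-2k}$ has positive coefficients. Theorem~\ref{thm:bounds} therefore implies that $n^{2}\big(\frac{C_{\nu}}{n}-\frac1\pi\big)$ decreases strictly from $4-\frac9\pi$ to $\frac\pi6$. This gives the simpler estimate
\begin{displaymath}
\frac1\pi+\frac{\pi}{6(2\nu+1)^{2}}<\frac{C_{\nu}}{2\nu+1}\leq\frac1\pi+\frac{4\pi-9}{\pi(2\nu+1)^{2}},\qquad\nu\geq1,
\end{displaymath}
again with optimal constants. The value $\Lambda_{1}=\frac1\pi$ of the limit corresponds to the known inequality $\sin u\geq u-\frac{u^{2}}{\pi}$ $(u\geq0)$, in which equality holds at $u=\pi$.
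\end{remark}

\begin{remark}\label{rem:p}\rm
For $n=2\nu+1$, we have $s_{\nu}(\sin^{2}\theta)=T_{n}'(\cos\theta)/T_{n}'(1)$. Thus $C_{\nu,0}-1=|T_{n}'(\omega)|/T_{n}'(1)$, where $\omega$ is the largest zero of $T_{n}''$. The strict decrease of this ratio in $n$ is contained in~\cite[Theorem 1.1]{Naidenov2017}, where it is deduced from a theorem of Sz\'asz. Theorem~\ref{thm:p} extends this decrease from $p=0$ to the largest possible range in $[0,2]$.

The expression $\frac{p^{p}}{(1+p)^{1+p}}$ in~\eqref{est_b} equals $\frac14$ at $p=1$. It is the lower bound obtained by testing at $x=1+\frac1p$ and using $|T_{2\nu+1}|\leq1$, as Xu and Zhang~\cite{Xu2018} did for $p=1$. That argument is exact when the maximizer is $\phi=\frac\pi2$. For $p=1$, the maximizer lies beyond $\pi$, which accounts for the gap between $\frac14$ and $\frac1\pi$.
\end{remark}

\end{document}
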